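\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}

\newcommand{\RR}{\mathbb R}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bA}{\mathbf A}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\res}{res}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{Ryu's splitting algorithm finds a zero of the sum\\ even without relaxation}}
\author{Claude}
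\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The splitting algorithms by Ryu, by Malitsky and Tam, and by Campoy find a zero of a sum of maximally monotone operators by iterating $(1-\lambda)\Id+\lambda T$, where $T$ is nonexpansive and $0<\lambda<1$. The value $\lambda=1$ is excluded because the iterates of $T$ may diverge. In experiments with subspaces, however, the best admissible parameter for Ryu's algorithm is the one closest to $1$.

We show that Ryu's algorithm needs no relaxation. For \emph{arbitrary} maximally monotone operators whose sum has a zero, its shadow sequence converges weakly to a solution when $\lambda=1$, even if the governing sequence diverges. This extends to any number of operators, and it is false for the other two algorithms. For three operators, we prove that the worst-case root mean square residual over $K$ steps has the exact order $K^{-1/4}$. For convex minimization, the governing sequence is asymptotically $2$-periodic, and midpoints of consecutive shadows recover the usual order $K^{-1/2}$. For linear subspaces, the shadows converge strongly to the projection onto the intersection.
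\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 65K05; Secondary 49M27, 90C25.

\noindent{\bfseries Keywords:}
maximally monotone operator, nonexpansive mapping, rate of convergence, relaxation parameter, Ryu splitting, shadow sequence.
}

\section{Introduction}

In all that follows,
\begin{equation*}
\text{$X$ is a real Hilbert space,}
\end{equation*}
$n\geq 3$, and $A_1,\ldots,A_n$ are maximally monotone operators on $X$ such that
\begin{equation*}
Z:=\zer(A_1+\cdots+A_n)\neq\varnothing.
\end{equation*}
Ryu \cite{Ryu} (for $n=3$), Malitsky and Tam \cite{MT}, and Campoy \cite{Campoy} each built a nonexpansive operator $T$ on $X^{n-1}$ from the resolvents $J_{A_i}=(\Id+A_i)^{-1}$. The iterates of $T_\lambda:=(1-\lambda)\Id+\lambda T$ form the \emph{governing sequence}, and the outputs of the resolvents form the \emph{shadow sequences}. If $0<\lambda<1$, then the former converges weakly to a fixed point of $T$ and the latter converge weakly to a point of $Z$. For Ryu's algorithm in Hilbert space, this is due to Arag\'on Artacho, Campoy, and Tam \cite{AACT}. Its extension to $n$ operators was found by Tam \cite{Tam} and by Bredies, Chenchene, and Naldi \cite{BCN}; the latter allow variable parameters $\lambda_k$ with $\sum_k\lambda_k(1-\lambda_k)=\infty$.

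The endpoint $\lambda=1$ is the analogue of the Peaceman-Rachford algorithm. As far as we know, convergence at this endpoint has been obtained only under additional hypotheses such as uniform monotonicity (see \cite[Appendix~A]{AACT} and \cite[Section~4]{MT}). Yet it is a natural parameter to try. Bauschke, Singh, and Wang \cite{BSW} proved that, for normal cones of linear subspaces and $0<\lambda<1$, all three algorithms converge strongly to the projection onto the intersection. In their experiments, the spectral radius keeps decreasing up to $\lambda=1$ for Ryu's algorithm, but not for the other two. In the later study \cite{ACLL}, too, Ryu's algorithm performed best at the largest parameter tested.

\emph{Our question is whether any of the three algorithms still finds a solution when $\lambda=1$.} The governing sequence suggests a negative answer: every nonexpansive iteration with fixed point $0$ occurs inside Ryu's operator (Example~\ref{ex:wild}). The shadows behave differently, and we obtain the following results.
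\begin{enumerate}[(i)]
\item In Ryu's algorithm, the first $n-1$ shadow sequences converge weakly to a point of $Z$ for all $\lambda_k\in[0,1]$ with $\sum_k\lambda_k=\infty$, in particular for $\lambda_k\equiv1$ (Theorem~\ref{t:weak}). Nothing more is assumed about the operators.
\item For $n=3$ and $\lambda=1$, the root mean square residual of the first $K$ shadows is $O(K^{-1/4})$ (Theorem~\ref{t:rate}).
\item For three subdifferentials, the even and the odd governing iterates converge weakly, and midpoints of consecutive shadows achieve $O(K^{-1/2})$ (Theorem~\ref{t:convex}).
\item For three subspaces, the first two shadows converge strongly to the projection onto the intersection, and the remaining oscillation has a closed form (Theorem~\ref{t:sub}).
\end{enumerate}
Three lines in the plane show that the exponent $1/4$, the bound $\lambda\leq1$, and the condition $\sum_k\lambda_k=\infty$ are all sharp (Theorem~\ref{t:sharp}). The algorithms by Malitsky-Tam and by Campoy fail at $\lambda=1$, however their shadows are combined (Example~\ref{ex:others}).

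Section~\ref{s:aux} contains general tools, and Section~\ref{s:ryu} recalls Ryu's operator. We prove the main results in Section~\ref{s:main}, give the limiting examples in Section~\ref{s:ex}, and close with two questions in Section~\ref{s:end}. For notation and background, see \cite{BC}.

\section{Auxiliary results}
\label{s:aux}

\subsection{Nonexpansive iterations}

\begin{fact}
\label{f:iter}
Let $S\colon X\to X$ be nonexpansive with $\Fix S\neq\varnothing$, and let $x_0\in X$.
\begin{enumerate}[(i)]
\item If $S^kx_0-S^{k+1}x_0\to0$, then $(S^kx_0)$ converges weakly to a point of $\Fix S$. If $S$ is also linear, then $S^kx_0\to P_{\Fix S}x_0$.
\item If $\lambda_k\in[0,1]$, $\sum_k\lambda_k(1-\lambda_k)=\infty$, and $x_{k+1}=(1-\lambda_k)x_k+\lambda_kSx_k$, then $x_k-Sx_k\to0$ and $(x_k)$ converges weakly to a point of $\Fix S$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Theorems~5.14 and 5.15, and Proposition~5.28]{BC}.
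\end{proof}

\subsection{Monotone operators}

\begin{fact}
\label{f:mono}
Let $A$ be maximally monotone. Then $\gra A$ is sequentially closed in $X^{\rm weak}\times X^{\rm strong}$, and $A+L$ is maximally monotone for every continuous linear monotone $L\colon X\to X$.
\end{fact}
\begin{proof}
See \cite[Proposition~20.38 and Corollary~25.5]{BC}.
\end{proof}

The next lemma is a form of an inequality of Zarantonello \cite{Zar}. It measures how far a mean of points of a graph is from that graph.

\begin{lemma}
\label{l:mean}
Let $A$ be maximally monotone, let $(p_1,g_1),\ldots,(p_m,g_m)\in\gra A$ have arithmetic mean $(\bar p,\bar g)$, and set $d:=J_A(\bar p+\bar g)-\bar p$. Then $(\bar p+d,\bar g-d)\in\gra A$ and
\begin{equation*}
\|d\|^2\leq\frac1{m^2}\sum_{i<j}\scal{p_i-p_j}{g_i-g_j}.
\end{equation*}
\end{lemma}
\begin{proof}
The inclusion is the definition of $J_A$. Hence $\scal{p_i-\bar p-d}{g_i-\bar g+d}\geq0$ for each $i$. Averaging over $i$ gives $\|d\|^2\leq\frac1m\sum_i\scal{p_i-\bar p}{g_i-\bar g}$, which equals the stated bound.
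\end{proof}

\section{Ryu splitting}
\label{s:ryu}

Set $\tau:=2/(n-1)$. Following \cite[Example~3.4]{Tam}, we define $M\colon X^{n-1}\to X^n\colon\bz\mapsto(p_1,\ldots,p_n)$ by
\begin{equation*}
p_i=J_{A_i}\Big(\sqrt\tau z_i+\tau\sum_{j<i}p_j\Big)\quad(i<n),
\qquad
p_n=J_{A_n}\Big(\tau\sum_{j<n}p_j-\sqrt\tau\sum_{j<n}z_j\Big),
\end{equation*}
and the \emph{Ryu operator} by
\begin{equation*}
T\bz:=\bz+\sqrt\tau\,(p_n-p_1,\ldots,p_n-p_{n-1}).
\end{equation*}
We write $Q_i$ for the $i$th coordinate map of $X^n$. When $n=3$, we put $(A,B,C):=(A_1,A_2,A_3)$ and recover the operators of \cite{Ryu,BSW}: $M(x,y)=(u,v,w)$, where
\begin{equation}
\label{e:three}
\begin{gathered}
u=J_Ax,\qquad v=J_B(u+y),\qquad w=J_C(u-x+v-y),\\
T(x,y)=(x+w-u,\;y+w-v).
\end{gathered}
\end{equation}

Let $\bA:=A_1\times\cdots\times A_n$, and define linear operators $L\colon X^n\to X^n$ and $G\colon X^{n-1}\to X^n$ by
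\begin{equation*}
(L\mathbf p)_i:=p_i-\tau\sum_{j<i}p_j,
\qquad
G\bz:=\sqrt\tau\Big(z_1,\ldots,z_{n-1},-\sum_{j<n}z_j\Big).
\end{equation*}
Then $M\bz$ is the unique $\mathbf p$ with $G\bz-L\mathbf p\in\bA\mathbf p$. With $N:=G-LM$, we have
\begin{equation*}
N\bz\in\bA(M\bz)\quad\text{and}\quad T=\Id-G^*M.
\end{equation*}
Both $M$ and $N$ are Lipschitz, with constants depending only on $n$. Since $\tau(n-1)=2$, we have $2\scal{L\mathbf p}{\mathbf p}=\tau\sum_{i<j\leq n}\|p_i-p_j\|^2$. Thus $L$ is monotone, and
\begin{equation}
\label{e:q}
q(\mathbf p):=2\scal{L\mathbf p}{\mathbf p}-\|G^*\mathbf p\|^2=\tau\sum_{i<j\leq n-1}\|p_i-p_j\|^2.
\end{equation}

\begin{fact}
\label{f:fix}
$\Fix T\neq\varnothing$. If $\bz\in\Fix T$, then $M\bz=(p,\ldots,p)$ for some $p\in Z$.
\end{fact}
\begin{proof}
See \cite[Lemma~2.3 and Example~3.4]{Tam}.
\end{proof}

\begin{fact}{\bf (Bauschke-Singh-Wang)}
\label{f:BSW}
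If $n=3$ and $A,B,C$ are normal cone operators of closed linear subspaces, then $MP_{\Fix T}(x,y)=(P_Zx,P_Zx,P_Zx)$.
\end{fact}
\begin{proof}
See \cite[Lemma~4.1 and Theorem~4.2]{BSW}.
\end{proof}

The following identity is the computation behind \cite[Lemma~2.4]{Tam}. We keep the term $\pi$, which is discarded there.

\begin{lemma}
\label{l:energy}
Set $\pi(\bz,\bz'):=\scal{M\bz-M\bz'}{N\bz-N\bz'}$. This is a sum of $n$ nonnegative terms, one for each $A_i$, and
\begin{equation*}
\|\bz-\bz'\|^2-\|T\bz-T\bz'\|^2=q(M\bz-M\bz')+2\pi(\bz,\bz').
\end{equation*}
In particular, $T$ is nonexpansive.
\end{lemma}
\begin{proof}
The first claim is the monotonicity of the $A_i$. With $\mathbf p:=M\bz-M\bz'$, the left side equals $2\scal{G(\bz-\bz')}{\mathbf p}-\|G^*\mathbf p\|^2$. Now substitute $G(\bz-\bz')=N\bz-N\bz'+L\mathbf p$.
\end{proof}

As in \cite[Section~3]{BCN}, we shall identify weak limits through the operator
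\begin{equation*}
\mathcal A(\mathbf p,\bz):=(\bA\mathbf p+L\mathbf p-G\bz)\times\{G^*\mathbf p\}
\end{equation*}
on $X^n\times X^{n-1}$. It is maximally monotone by Fact~\ref{f:mono}, and
\begin{equation}
\label{e:zerA}
\zer\mathcal A=\{(M\bz,\bz)\mid\bz\in\Fix T\}.
\end{equation}

\section{Main results}
\label{s:main}

Fix $\bz_0\in X^{n-1}$, and set $\bz^*:=P_{\Fix T}\bz_0$ and $R:=\|\bz_0-\bz^*\|$. Except in Theorem~\ref{t:weak}, we study the unrelaxed iteration
\begin{equation*}
\bz_k:=T^k\bz_0,\qquad \bu_k:=M\bz_k,\qquad \ba_k:=N\bz_k.
\end{equation*}
These sequences are bounded because $\|\bz_k-\bz^*\|\leq R$. We denote the first, second, and last components of $\bu_k$ by $u_k,v_k,w_k$, and those of $\ba_k$ by $a_k,b_k,c_k$. We also set
\begin{equation*}
e_k:=u_k-v_k,\qquad\pi_k:=\pi(\bz_k,\bz^*),\qquad\pi_{k,l}:=\pi(\bz_k,\bz_l).
\end{equation*}
Apply Lemma~\ref{l:energy} to $(\bz_k,\bz^*)$ and to $(\bz_{k+j},\bz_k)$, and telescope. For every $j\geq1$, this gives
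\begin{equation}
\label{e:sums}
\sum_{k\geq0}\big(q(\bu_k)+2\pi_k\big)\leq R^2,
\qquad
\sum_{k\geq0}\big(q(\bu_{k+j}-\bu_k)+2\pi_{k,k+j}\big)\leq4R^2.
\end{equation}

A bar with subscripts $k,m$ denotes the arithmetic mean over the indices $k,\ldots,k+m-1$. Lemma~\ref{l:mean}, applied to $\bA$, provides vectors $\bd_{k,m}\in X^n$ such that
\begin{equation}
\label{e:d}
(\bar\bu_{k,m}+\bd_{k,m},\,\bar\ba_{k,m}-\bd_{k,m})\in\gra\bA
\quad\text{and}\quad
\sum_{k\geq0}\|\bd_{k,m}\|^2\leq\frac1{m^2}\binom m2\,2R^2\leq R^2,
\end{equation}
where we used the second estimate in \eqref{e:sums}.

\subsection{Weak convergence}

By \eqref{e:q} and \eqref{e:sums}, the first $n-1$ shadows approach each other. We now show that this forces them to slow down, although $\bz_{k+1}-\bz_k$ need not tend to $0$. The point is to \emph{subtract} the monotonicity terms of $A_1$ and $A_2$ instead of adding them.

\begin{lemma}
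\label{l:key}
Let $k\geq0$ and $j\geq1$. Write $\delta u:=u_{k+j}-u_k$, and similarly for the other sequences, and set $\sigma:=\delta e+\tau(e_k+\cdots+e_{k+j-1})$. Then
\begin{equation}
\label{e:key}
\tau\|\delta u\|^2\leq\pi_{k,k+j}+\scal{\delta b}{\delta e}-\scal{\sigma}{\delta u}.
\end{equation}
Consequently, $u_{k+1}-u_k\to0$.
\end{lemma}
\begin{proof}
Let $x_k,y_k$ be the first two components of $\bz_k$. Then $a_k=\sqrt\tau x_k-u_k$ and $b_k=\sqrt\tau y_k+\tau u_k-v_k$, so
\begin{equation*}
b_k-a_k=\sqrt\tau(y_k-x_k)+\tau u_k+e_k.
\end{equation*}
Passing from $k$ to $k+1$ adds $\tau e_k$ to $\sqrt\tau(y_k-x_k)$. Hence $\tau\,\delta u=\delta b-\delta a-\sigma$. Taking the inner product with $\delta u=\delta v+\delta e$ yields
\begin{equation*}
\tau\|\delta u\|^2=\scal{\delta b}{\delta v}-\scal{\delta a}{\delta u}+\scal{\delta b}{\delta e}-\scal{\sigma}{\delta u}.
\end{equation*}
The first two inner products lie in $[0,\pi_{k,k+j}]$, which proves \eqref{e:key}. By \eqref{e:sums}, $e_k\to0$ and $\pi_{k,k+1}\to0$. Since $(b_k)$ and $(u_k)$ are bounded, the right side of \eqref{e:key} tends to $0$ when $j=1$ and $k\to\infty$.
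\end{proof}

A slowly varying sequence is close to its moving averages, so it suffices to prove that these converge. This Tauberian idea is familiar from nonlinear ergodic theory (see Bruck \cite{Bruck}). Here it is applied to a shadow, since it is not available for the orbit itself.

\begin{lemma}
\label{l:weak}
There is $\bar\bz\in\Fix T$, lying in the closed convex hull of $(\bz_k)$, such that $Q_i\bu_k\weakly Q_1M\bar\bz\in Z$ for every $i<n$.
\end{lemma}
\begin{proof}
For fixed $m$, \eqref{e:d} and Lemma~\ref{l:key} give $\bd_{k,m}\to0$ and $\bar u_{k,m}-u_k\to0$ as $k\to\infty$. Choose $m_k\to\infty$ so slowly that both limits persist with $m=m_k$, and drop this second subscript. By linearity, $\bar\ba_k=G\bar\bz_k-L\bar\bu_k$ and $G^*\bar\bu_k=(\bz_k-\bz_{k+m_k})/m_k$. Hence \eqref{e:d} yields
\begin{equation*}
\mathcal A(\bar\bu_k+\bd_k,\bar\bz_k)\ni
\Big(L\bd_k-\bd_k,\;G^*\bd_k+\frac{\bz_k-\bz_{k+m_k}}{m_k}\Big)\to(0,0).
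\end{equation*}
By Fact~\ref{f:mono} and \eqref{e:zerA}, every weak sequential cluster point of the bounded sequence $(\bar\bu_k,\bar\bz_k)$ has the form $(M\bz,\bz)$ with $\bz\in\Fix T$.

Suppose $\bz,\bz'$ arise in this way. Both $\|\bz_k-\bz\|$ and $\|\bz_k-\bz'\|$ are nonincreasing, so $\scal{\bz_k}{\bz-\bz'}$ converges. Then $\scal{\bar\bz_k}{\bz-\bz'}$ converges too, whence $\scal{\bz}{\bz-\bz'}=\scal{\bz'}{\bz-\bz'}$ and $\bz=\bz'$. Therefore $(\bar\bu_k,\bar\bz_k)\weakly(M\bar\bz,\bar\bz)$ for some $\bar\bz\in\Fix T$ in the closed convex hull of $(\bz_k)$. It follows that $u_k\weakly Q_1M\bar\bz$, which lies in $Z$ by Fact~\ref{f:fix}. Finally, $q(\bu_k)\to0$ gives $Q_i\bu_k-u_k\to0$ for $i<n$.
\end{proof}

\begin{theorem}{\bf (main result on weak convergence)}
\label{t:weak}
Let $(\lambda_k)$ be a sequence in $[0,1]$ with $\sum_k\lambda_k=\infty$, and let
\begin{equation*}
\bz_{k+1}:=(1-\lambda_k)\bz_k+\lambda_kT\bz_k.
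\end{equation*}
Then there is $p\in\zer(A_1+\cdots+A_n)$ such that $Q_iM\bz_k\weakly p$ for every $i\in\{1,\ldots,n-1\}$.
\end{theorem}
\begin{proof}
We still have $\|\bz_k-\bz^*\|\leq R$, and hence $\|T\bz_k-\bz_k\|\leq2R$.

\emph{Case 1: $\sum_k\lambda_k(1-\lambda_k)=\infty$.} This is the known case. By Fact~\ref{f:iter}(ii), $\bz_k\weakly\bar\bz\in\Fix T$ and $\mathcal A(M\bz_k,\bz_k)\ni(0,\bz_k-T\bz_k)\to(0,0)$. Fact~\ref{f:mono} and \eqref{e:zerA} give $M\bz_k\weakly M\bar\bz$, and Fact~\ref{f:fix} applies.

\emph{Case 2: $\sum_k\lambda_k(1-\lambda_k)<\infty$.} Let $\varepsilon_k\in\{0,1\}$ be nearest to $\lambda_k$. Then $|\lambda_k-\varepsilon_k|\leq2\lambda_k(1-\lambda_k)$ is summable, so $\sum_k\varepsilon_k=\infty$. Moreover, $\|\bz_{k+1}-T^{\varepsilon_k}\bz_k\|\leq2R|\lambda_k-\varepsilon_k|$. By nonexpansiveness,
\begin{equation}
\label{e:track}
(\forall k>j)\qquad
\big\|\bz_k-T^{\varepsilon_j+\cdots+\varepsilon_{k-1}}\bz_j\big\|\leq\rho_j:=2R\sum_{l\geq j}|\lambda_l-\varepsilon_l|,
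\end{equation}
and $\rho_j\to0$. Apply Lemma~\ref{l:weak} with starting point $\bz_j$. We obtain $\bar\bz^{j}\in\Fix T$ with $\|\bar\bz^j-\bz^*\|\leq R$ and $M\bar\bz^j=(p^j,\ldots,p^j)$ such that $Q_iMT^m\bz_j\weakly p^j$ as $m\to\infty$, for all $i<n$.

Let $p$ be a weak sequential cluster point of $(Q_iM\bz_k)$ for some $i<n$, and let $\ell$ be a Lipschitz constant of $M$. By \eqref{e:track}, $\|p-p^j\|\leq\ell\rho_j$ for all $j$. Thus $p=\lim_jp^j$, so $p$ is unique and independent of $i$. Take a weak sequential cluster point $\bar\bz$ of $(\bar\bz^j)$. Then $((p,\ldots,p),\bar\bz)\in\zer\mathcal A$ by Fact~\ref{f:mono}, and so $p\in Z$.
\end{proof}

\begin{remark}
If $B=0$ in \eqref{e:three}, then the first component of $T(x,y)$ is $x-J_Ax+J_C(2J_Ax-x)$. Hence the case $\lambda_k\equiv1$ of Theorem~\ref{t:weak} contains Svaiter's theorem \cite{Svaiter} on the shadows of the classical Douglas-Rachford algorithm.
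\end{remark}

\subsection{The rate of convergence}

\emph{From now on, $n=3$.} We write $\bz_k=(x_k,y_k)$. Then $q(\bu_k)=\|e_k\|^2$, and \eqref{e:three} gives
\begin{equation}
\label{e:abc}
a_k=x_k-u_k,\qquad b_k=y_k+e_k,\qquad a_k+b_k+c_k=u_k-w_k.
\end{equation}
We measure the quality of a point $p\in X$ by a residual that does not refer to any algorithm:
\begin{equation*}
\res(p):=\inf\bigg\{\Big(\sum_{i=1}^3\|p_i-p\|^2+\|g_1+g_2+g_3\|^2\Big)^{1/2}\;\bigg|\;(p_i,g_i)\in\gra A_i\bigg\}.
\end{equation*}
For normal cones of closed convex sets, $\res(p)^2$ is the sum of the squared distances from $p$ to the three sets.

\begin{lemma}
\label{l:res}
For $p\in X$, $k\geq0$, and $m\geq1$,
\begin{equation*}
\res(p)\leq\sqrt3\,\|\bar u_{k,m}-p\|+\frac2m\|\bz_{k+m}-\bz_k\|+2\|\bd_{k,m}\|.
\end{equation*}
\end{lemma}
\begin{proof}
Omit the subscripts $k,m$. Set $h:=\bar u-p$ and $(s,t):=(\bz_{k+m}-\bz_k)/m=(\bar w-\bar u,\bar w-\bar v)$. For the points of the graphs given by \eqref{e:d}, we obtain from \eqref{e:abc} that
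\begin{multline*}
(p_1-p,\,p_2-p,\,p_3-p,\,g_1+g_2+g_3)\\
=(h,h,h,0)+(0,s-t,s,-s)+(d_1,d_2,d_3,-d_1-d_2-d_3).
\end{multline*}
The three summands have norms at most $\sqrt3\|h\|$, $2\|(s,t)\|$, and $2\|\bd\|$.
\end{proof}

The choice $m=1$ shows that $\res(Q_1M\bz)\leq2\|T\bz-\bz\|$ for all $\bz$. For fixed $0<\lambda<1$, the standard estimate for averaged operators therefore gives residuals of order $O(k^{-1/2})$. At $\lambda=1$, longer windows are needed.

\begin{theorem}{\bf (main result on the rate)}
\label{t:rate}
For every $K\geq1$,
\begin{equation*}
\Big(\frac1K\sum_{k<K}\res(u_k)^2\Big)^{1/2}\leq\frac{14R}{K^{1/4}}.
\end{equation*}
\end{theorem}
\begin{proof}
In Lemma~\ref{l:key}, we now have $\tau=1$, $\sigma=e_{k+1}+\cdots+e_{k+j}$, and $\delta b=\delta y+\delta e$ with $\|\delta y\|\leq2R$. Using $2|\scal{\sigma}{\delta u}|\leq\|\sigma\|^2+\|\delta u\|^2$, we get
\begin{equation*}
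\|\delta u\|^2\leq2\big(\pi_{k,k+j}+\|\delta e\|^2\big)+4R\|\delta e\|+\|\sigma\|^2.
\end{equation*}
Sum over $k<K$, and use \eqref{e:sums} and Cauchy-Schwarz. For $j\leq K^{1/4}$, the result is
\begin{equation*}
\sum_{k<K}\|u_{k+j}-u_k\|^2\leq\big(8+8\sqrt K+j^2\big)R^2\leq17\sqrt K\,R^2.
\end{equation*}
Take $m:=\lceil K^{1/4}\rceil$. As $\bar u_{k,m}-u_k$ is the mean of $u_{k+j}-u_k$ over $0\leq j<m$, the root mean square of $\|\bar u_{k,m}-u_k\|$ over $k<K$ is at most $\sqrt{17}RK^{-1/4}$. By Lemma~\ref{l:res}, \eqref{e:d}, and Minkowski's inequality, the quantity in the theorem is at most
\begin{equation*}
\frac{\sqrt{51}\,R}{K^{1/4}}+\frac{4R}{m}+\frac{2R}{K^{1/2}}\leq\frac{14R}{K^{1/4}}.\qedhere
\end{equation*}
\end{proof}

\subsection{Subdifferentials}

For convex minimization, only an oscillation of period two can persist in the governing sequence.

\begin{theorem}{\bf (main result on convex minimization)}
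\label{t:convex}
There is an absolute constant $\kappa$ such that, whenever $A,B,C$ are subdifferentials of proper lower semicontinuous convex functions,
\begin{equation}
\label{e:convex}
\sum_{k\geq0}\|\bz_{k+2}-\bz_k\|^2\leq\kappa R^2
\quad\text{and}\quad
\sum_{k\geq0}\res\Big(\frac{u_k+u_{k+1}}2\Big)^2\leq\kappa R^2.
\end{equation}
Moreover, $\|\bz_{k+2}-\bz_k\|^2\leq\kappa R^2/(k+1)$, and each of the sequences $(\bz_{2k})$ and $(\bz_{2k+1})$ converges weakly to a point of $\Fix T^2$.
\end{theorem}
\begin{proof}
Set $s_k:=x_{k+2}-x_k=w_k+w_{k+1}-u_k-u_{k+1}$. Since $J_A$ is nonexpansive, $\|u_{k+2}-u_k\|\leq\|s_k\|$. From \eqref{e:three} and \eqref{e:abc},
\begin{subequations}
\label{e:inc}
\begin{align}
y_{k+2}-y_k&=s_k+e_k+e_{k+1},\label{e:incy}\\
a_{k+2}-a_k&=s_k-(u_{k+2}-u_k),\label{e:inca}\\
b_{k+2}-b_k&=s_k+e_{k+1}+e_{k+2},\label{e:incb}\\
c_k-c_{k+1}&=s_k+u_k-u_{k+1}+e_{k+1}.\label{e:incc}
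\end{align}
\end{subequations}
In Steps 1--3, we subtract $M\bz^*$ from $\bu_k$ and $N\bz^*$ from $\ba_k$ without changing the notation. The three components of $M\bz^*$ are equal, so the formulas for $e_k$ and $s_k$ and the identities \eqref{e:inc} remain valid. Now $\|\bu_k\|$ is bounded by an absolute multiple of $R$.

\emph{Step 1: cross terms are summable.} Add the subgradient inequalities for $A$ along the cycle from the $k$th point to the $l$th point, then to the solution, and back. This gives $\scal{a_k}{u_l-u_k}-\scal{a_l}{u_l}\leq0$, that is,
\begin{equation*}
\scal{a_k}{u_l}\leq\scal{a_k}{u_k}+\scal{a_l}{u_l}\leq\pi_k+\pi_l.
\end{equation*}
The first of these inequalities, with $k$ and $l$ exchanged, shows that
\begin{equation*}
\scal{a_k}{u_l}=\big(\scal{a_k}{u_k}+\scal{a_l}{u_l}-\scal{a_l}{u_k}\big)-\scal{a_k-a_l}{u_k-u_l}\geq-\pi_{k,l}.
\end{equation*}
By \eqref{e:sums}, $\sum_k|\scal{a_{k+i}}{u_{k+j}}|\leq3R^2$ for all $i,j\geq0$. The same holds for $(b,v)$ and $(c,w)$.

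\emph{Step 2: negligible terms.} Fix $K\geq1$ and set $\Sigma:=(\sum_{k<K}\|s_k\|^2)^{1/2}$. Write $\alpha_k\simeq\beta_k$ if $|\sum_{k<K}(\alpha_k-\beta_k)|$ is at most an absolute multiple of $R^2+R\Sigma$. For $i,j\in\{0,1,2\}$, we have three rules.
\begin{enumerate}[(a)]
\item $\scal{a_{k+i}}{u_{k+j}}\simeq\scal{b_{k+i}}{v_{k+j}}\simeq\scal{c_{k+i}}{w_{k+j}}\simeq0$, by Step~1.
\item $\scal{e_{k+i}}{e_{k+j}}\simeq\scal{e_{k+i}}{s_k}\simeq\scal{e_{k+i}}{u_{k+2}-u_k}\simeq0$, by Cauchy-Schwarz and $\sum_k\|e_k\|^2\leq R^2$.
\item In an inner product of terms of $(u_k)$ and $(e_k)$, both indices may be shifted by one, because the difference telescopes.
\end{enumerate}

\emph{Step 3: $\|s_k\|^2\simeq0$.} Set $\eta_k:=\scal{e_{k+1}}{u_k+u_{k+1}}$. By (b) and (c),
\begin{equation*}
\scal{e_{k+2}}{u_{k+1}}\simeq\scal{e_{k+1}}{u_k}
\quad\text{and}\quad
\scal{e_{k+2}}{u_k}\simeq\scal{e_{k+2}}{u_{k+2}}\simeq\scal{e_{k+1}}{u_{k+1}}.
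\end{equation*}
Thus $\scal{e_{k+1}+e_{k+2}}{u_{k+j}}\simeq\eta_k$ for $j\in\{0,1\}$. For these $j$, rules (a) and (b) and \eqref{e:incb} give
\begin{equation}
\label{e:eta}
0\simeq\scal{b_{k+2}-b_k}{v_{k+j}}
=\scal{s_k+e_{k+1}+e_{k+2}}{u_{k+j}-e_{k+j}}
\simeq\scal{s_k}{u_{k+j}}+\eta_k.
\end{equation}
On the other hand, by \eqref{e:inca}, (a), and (c),
\begin{equation*}
\scal{s_k}{u_{k+1}}=\scal{a_{k+2}-a_k}{u_{k+1}}+\scal{u_{k+2}}{u_{k+1}}-\scal{u_{k+1}}{u_k}\simeq0.
\end{equation*}
Hence \eqref{e:eta} with $j=1$ gives $\eta_k\simeq0$, and then \eqref{e:eta} with $j=0$ gives $\scal{s_k}{u_k}\simeq0$. Finally, by (a) and \eqref{e:incc},
\begin{align*}
0&\simeq\scal{c_k-c_{k+1}}{w_k+w_{k+1}}
=\scal{s_k+u_k-u_{k+1}+e_{k+1}}{s_k+u_k+u_{k+1}}\\
&=\|s_k\|^2+2\scal{s_k}{u_k}+\|u_k\|^2-\|u_{k+1}\|^2+\scal{e_{k+1}}{s_k}+\eta_k
\simeq\|s_k\|^2.
\end{align*}

\emph{Step 4: conclusion.} By Step~3, $\Sigma^2$ is at most an absolute multiple of $R^2+R\Sigma$. So $\Sigma$ is at most an absolute multiple of $R$, for every $K$. Together with \eqref{e:incy} and \eqref{e:sums}, this proves the first estimate in \eqref{e:convex}. The second follows, after enlarging $\kappa$, from \eqref{e:d} and Lemma~\ref{l:res} with $m=2$ and $p=\bar u_{k,2}$. The pointwise bound holds because $\|\bz_{k+2}-\bz_k\|$ is nonincreasing. For the last claim, apply Fact~\ref{f:iter}(i) to $T^2$.
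\end{proof}

\subsection{Linear subspaces}

We now return to the setting of \cite{BSW}.

\begin{theorem}{\bf (main result on subspaces)}
\label{t:sub}
Let $A,B,C$ be the normal cone operators of closed linear subspaces $U,V,W$, so that $Z=U\cap V\cap W$. Set
\begin{equation*}
H:=U^\perp\cap V^\perp\cap W\quad\text{and}\quad h:=\tfrac12P_H(x_0+y_0).
\end{equation*}
Then $\bz_k-(-1)^k(h,h)\to P_{\Fix T}\bz_0$, and
\begin{equation*}
u_k\to P_Zx_0,\qquad v_k\to P_Zx_0,\qquad w_k+2(-1)^kh\to P_Zx_0.
\end{equation*}
In particular, the governing sequence converges for every starting point if and only if $H=\{0\}$.
\end{theorem}
\begin{proof}
The operators $M$ and $T$ are linear, and $\Fix T^2=\Fix T+\ker(\Id+T)$. The sum is orthogonal: if $T\bz=\bz$ and $T\bz'=-\bz'$, then $\|\bz-t\bz'\|\leq\|\bz+t\bz'\|$ for all $t\in\RR$, so $\bz\perp\bz'$.

We claim that $\ker(\Id+T)=\{(g,g)\mid g\in H\}$. If $g\in H$, then \eqref{e:three} gives $M(g,g)=(0,0,-2g)$ and $T(g,g)=-(g,g)$. Conversely, let $T(x,y)=-(x,y)$ and $(u,v,w):=M(x,y)$. The shadows of this orbit are $(-1)^k(u,v,w)$, so $u=v=0$ by Lemma~\ref{l:weak}. Now \eqref{e:three} gives $x\in U^\perp$, $y\in V^\perp$, and $-2x=-2y=w\in W$. The claim follows.

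Therefore $P_{\Fix T^2}\bz_0=P_{\Fix T}\bz_0+(h,h)$. By Theorem~\ref{t:convex} and Fact~\ref{f:iter}(i), $\bz_{2k}$ converges strongly to this point. Applying $T$ gives $\bz_{2k+1}\to P_{\Fix T}\bz_0-(h,h)$. It remains to apply $M$ and Fact~\ref{f:BSW}.
\end{proof}

\begin{remark}
The experiments in \cite[Section~6]{BSW} use random hyperplanes in $\RR^6$, for which $H=\{0\}$ almost surely. By Theorem~\ref{t:sub}, the spectral radius of $T_\lambda-P_{\Fix T}$ is then below $1$ at $\lambda=1$, and by continuity also for slightly larger $\lambda$. This explains why $\lambda=1$ is not a barrier for Ryu's algorithm on those instances.
\end{remark}

\section{Three lines in the plane and further examples}
\label{s:ex}

\subsection{Sharpness for Ryu splitting}

Let $X=\RR^2$ and $0<s\leq\frac12$. Let $A,B,C$ be the normal cone operators of the lines $U,V,W$ spanned by the unit vectors
\begin{equation*}
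f_U:=\big(\sqrt{1-s^2},\,s\big),\qquad f_V:=\big(\sqrt{1-s^2},\,-s\big),\qquad f_W:=(0,1).
\end{equation*}
Then $Z=\{0\}$. As $s\to0$, this configuration approaches one with $H\neq\{0\}$, and an eigenvalue of $T$ approaches $-1$.

\begin{lemma}
\label{l:lines}
There exist $\mu\in\left]-1,-1+4s^4\right[$ and $\bz\in X^2$ such that $T\bz=\mu\bz$, $Q_1M\bz=\mu sf_U$, and $\|\bz\|\leq\frac54$.
\end{lemma}
\begin{proof}
The polynomial $\varphi(\mu):=(1+\mu)(s^2-\mu)-2(1-\mu)s^4$ satisfies $\varphi(-1)=-4s^4<0$ and $\varphi(-1+4s^4)=4s^6(1-2s^2)>0$. Let $\mu$ be a root between these two points, and set
\begin{equation*}
u:=\mu sf_U,\quad v:=\big(2(1-\mu)s^3-s\big)f_V,\quad w:=\mu^2f_W,\quad
\bz=(x,y):=\frac{(w-u,\,w-v)}{\mu-1}.
\end{equation*}
Since $\scal{f_U}{f_V}=1-2s^2$ and $\scal{f_U}{f_W}=-\scal{f_V}{f_W}=s$, we have
\begin{align*}
(\mu-1)\scal{x-u}{f_U}&=\scal{w-\mu u}{f_U}=0,\\
(\mu-1)\scal{u+y-v}{f_V}&=\scal{w+(\mu-1)u-\mu v}{f_V}=0,\\
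(\mu-1)\scal{u-x+v-y-w}{f_W}&=\scal{\mu(u+v)-(1+\mu)w}{f_W}=\mu\varphi(\mu)=0.
\end{align*}
By \eqref{e:three}, $M\bz=(u,v,w)$, and so $T\bz=\mu\bz$. Finally, $\|u\|,\|v\|\leq\frac12$, $\|w\|\leq1$, and $1-\mu\geq\frac74$ give $\|\bz\|\leq\frac67\sqrt2<\frac54$.
\end{proof}

\begin{theorem}{\bf (sharpness)}
\label{t:sharp}
Each of the following occurs for suitable $s$ and $\bz_0$.
\begin{enumerate}[(i)]
\item Given $K\geq1$, the unrelaxed iteration satisfies $\res(u_k)\geq\frac14RK^{-1/4}>0$ for all $k<K$.
\item Given $\lambda>1$, the sequence $(Q_1MT_\lambda^k\bz_0)$ is unbounded.
\item Given $(\lambda_k)$ in $[0,1]$ with $\sum_k\lambda_k<\infty$, the first shadow sequence converges to a point outside $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\bz_0:=\bz$ from Lemma~\ref{l:lines}. Then $0<R\leq\frac54$, because $0\in\Fix T$ and $\bz\notin\Fix T$.

(i): Let $s:=\frac12K^{-1/4}$. For $k<K$, we have $|\mu|^{k+1}\geq(1-\frac1{4K})^K\geq\frac34$. The distance from $u_k=\mu^{k+1}sf_U$ to $W$ is therefore at least
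\begin{equation*}
\tfrac34s\sqrt{1-s^2}\geq\tfrac{3\sqrt3}{16}K^{-1/4}\geq\tfrac14RK^{-1/4}.
\end{equation*}

(ii): We have $T_\lambda\bz=(1-\lambda(1-\mu))\bz$, and $\lambda(1-\mu)>\lambda(2-4s^4)>2$ for small $s$.

(iii): A given $\mu\neq1$ is a root of $\varphi$ for only finitely many $s$. We may thus choose $s$ such that $\lambda_k(1-\mu)\neq1$ for all $k$. The first shadow then converges to $\prod_k(1-\lambda_k(1-\mu))\,\mu sf_U\neq0$.
\end{proof}

The next example shows that Theorem~\ref{t:weak} cannot be extended to the governing sequence, and that Theorem~\ref{t:rate} has no counterpart for the last iterate.

\begin{example}
\label{ex:wild}
Let $X$ be arbitrary, and let $S\colon X\to X$ be nonexpansive with $S0=0$. The map $\xi\mapsto\xi/2+S(-\xi/2)$ is firmly nonexpansive, so it equals $J_C$ for a maximally monotone $C$. Let $A$ and $B$ be the normal cone operators of a closed subspace $U$ and of $\{0\}$, respectively. By \eqref{e:three},
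\begin{equation*}
(\forall x\in U^\perp)\qquad T(x,x)=(Sx,Sx).
\end{equation*}
For $U=\{0\}$, every orbit of $S$ thus gives a governing sequence. A rotation $S$ by $\pi/2$ shows that Theorem~\ref{t:convex} fails for general monotone operators.

Now let $X=\RR^{K+1}$, let $S$ be the cyclic shift of an orthonormal basis $f_0,\ldots,f_K$, and take $U=\RR f_K$ and $\bz_0=(f_0,f_0)$. Then $R\leq\sqrt2$ and $u_K=f_K$. Since the domain of $B$ is $\{0\}$, we get $\res(u_K)\geq1$.
\end{example}

\subsection{Malitsky-Tam and Campoy splitting}

It is known that the Malitsky-Tam operator need not be averaged \cite[Remark~4.4]{MT}, and that the Campoy operator is a Peaceman-Rachford operator \cite[Section~3.3]{BSW}. In contrast to Theorem~\ref{t:weak}, no fixed affine combination of their shadows finds a solution at $\lambda=1$.

\begin{example}
\label{ex:others}
Let $U,V$ be lines through the origin of $\RR^2$ at an angle $\theta\in\left]0,\pi/2\right[$. In both problems below, $Z=\{0\}$.

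For the subspaces $(U,V,U)$, the Malitsky-Tam operator is $\bz\mapsto\bz+(p_2-p_1,p_3-p_2)$, with shadows
\begin{equation*}
p_1=P_Uz_1,\qquad p_2=P_V(p_1+z_2-z_1),\qquad p_3=P_U(p_1+p_2-z_2).
\end{equation*}
Take $v\in V\smallsetminus\{0\}$, $u:=-P_Uv$, and $\bz:=\frac12(u-v,v-u)$. The shadows of $\bz$ are $(u,v,u)$, and $\bz$ is mapped to $-\bz$. So the shadows at step $k$ are $(-1)^k(u,v,u)$. As $u,v$ are linearly independent, no fixed affine combination of them tends to $0$.

For the subspaces $(V,V,U)$, the Campoy operator maps $(\zeta,\zeta)$ to $(R_VR_U\zeta,R_VR_U\zeta)$, where $R_U:=2P_U-\Id$ and $R_V:=2P_V-\Id$. An affine combination of its shadows is $F\zeta$, where $F=\gamma P_U+(1-\gamma)P_VR_U\neq0$ for some $\gamma\in\RR$. If $\|\zeta_0\|=1$, then consecutive iterates $\zeta_k,\zeta_{k+1}$ are unit vectors at the fixed angle $2\theta\in\left]0,\pi\right[$. Hence $F\zeta_k\not\to0$.
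\end{example}

\section{Conclusion}
\label{s:end}

Of the three algorithms compared in \cite{BSW}, Ryu's is the only one that solves every consistent monotone inclusion without relaxation. The price is a change of the worst-case exponent from $1/2$ to $1/4$. For convex minimization, taking the midpoint of two consecutive shadows removes this loss.

We leave two questions open. First, for subdifferentials, does the bound $O(RK^{-1/4})$ hold for the last residual $\res(u_K)$? Example~\ref{ex:wild} does not apply to this class. Second, does Theorem~\ref{t:convex} extend to $n>3$?

\end{document}
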